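# Sharp minimax bounds for the Hermite coefficients and the link of a single-index treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermite sieves allow the link of a single-index treatment effect to be unbounded on an unbounded support. We determine the statistical cost of this generality. The covariates are standard normal of fixed dimension, the propensity score is known, and the nonconstant link ranges over a Gaussian Sobolev ball of order $m\ge2$ and radius $M$. We find the minimax risk of every Hermite coefficient, up to constants that do not depend on its degree. A coefficient of fixed degree $j$ is root-$n$ estimable if and only if $j\le m$, although its information bound is always finite. The minimax risk of the first $k$ coefficients has a transition at $k=\frac12\log n$, and its exact profile is the largest eigenvalue of the Airy kernel. The minimax squared error of the link is asymptotic to $M^2(2/\log n)^m$, with a second-order term given by the first zero of the Airy function. The lower bounds for coefficients and link hold whenever the index density is dominated by a multiple of the normal density. The upper bounds persist for doubly robust pseudo-outcomes whose bias is of root-$n$ order.

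**KEY WORDS**: Airy kernel, Hermite sieve, Heterogeneous treatment effect, Minimax lower bound, Single-index model

## 1 Introduction

A single-index model describes a heterogeneous treatment effect by one direction and one curve, $\tau(x)=g_0(\gamma_0^Tx)$. Following Dong, Gao and Peng (2019), Yu et al. (2025) expand $g_0$ in Hermite polynomials and fit it to doubly robust pseudo-outcomes. They replace boundedness of the link by square integrability of its first $m$ derivatives against a Gaussian weight. Their Theorem 1 states consistency without a rate. Their Theorem 3 states root-$n$ asymptotic normality of the first $k$ coefficients, where $k/n^{1/m}\to\infty$. We ask what any estimator can achieve under this smoothness condition.

The statistical literature suggests polynomial rates. In Gaussian white noise, the same coefficient ellipsoid has minimax squared error of order $n^{-m/(m+1)}$ (Pinsker, 1980), and every coefficient is root-$n$ estimable. Random-design regression on a compact interval is asymptotically equivalent to white noise under standard conditions (Brown et al., 2002). On the other hand, Ritov and Bickel (1990) showed that a finite information bound need not be attainable. Pathak, Wainwright and Xiao (2024) expressed random-design minimax risks over ellipsoids, up to universal constants, through an implicit variational formula.

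In numerical analysis, Gaussian sampling is known to be poorly suited to Hermite polynomials, and the usual remedy is to change the sampling law (Cohen and Migliorati, 2017). That remedy is unavailable when covariates are merely observed. Glasserman and Yu (2004) proved that a Hermite moment estimator used in option pricing tolerates only $O(\log n)$ basis functions. Basse-O'Connor and Kramer-Bang (2025) found exponential dependence on the degree in the normal approximation of sample Hermite moments.

The works closest to ours are Glasserman and Yu (2004), which concerns one algorithm, and Pathak, Wainwright and Xiao (2024), which does not give exact constants. Our bounds apply to all estimators and are explicit. They are exact in the constant at and beyond the transition, and exact to second order for the link. The lower bounds use perturbations that vanish on the sample, a standard device in optimal recovery (Micchelli and Rivlin, 1977). The new steps are to evaluate the best such perturbation and to match it by an estimator that does not know the index.

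Section 2 sets up the model and the estimators, and Section 3 states the results. Section 4 relates them to Yu et al. (2025), and Section 5 concludes. The Appendix contains the proofs.

## 2 Estimation of the link function

### 2.1 Notation and target estimands

We observe $n$ independent copies of $(Y,D,X)$, with $D\in\{0,1\}$ and $X\in\mathbb R^p$. Write $\pi(x)=P(D=1\mid X=x)$, $\mu_d(x)=E[Y(d)\mid X=x]$ and $\tau=\mu_1-\mu_0$. Fix an integer $m\ge2$ and constants $M>0$, $L>1$ and $0<\eta<1/2$.

Let $Z$ be standard normal with density $\phi$. For functions on $\mathbb R$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\phi)$, and $h_0,h_1,\dots$ are the orthonormal Hermite polynomials. Put $c_j(g)=\langle g,h_j\rangle$ and $c_j=c_j(g_0)$. These differ from the coefficients of Yu et al. (2025) by a fixed factor. Define
$$
(j)_m=\frac{j!}{(j-m)!},\qquad q_\nu(r)=\int_{|z|>r}h_\nu^2\phi,\qquad \kappa=\tfrac12\log n,
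$$
and let $R_n$ solve $P(|Z|>R_n)=1/n$. Then $R_n^2/4=\kappa+O(\log\kappa)$.

Our targets are the coefficients, the link, and the heterogeneity measure $V=\operatorname{Var}\{\tau(X)\}$ of Levy et al. (2021).

### 2.2 Assumptions

**Assumption 1.** $Y=Y(D)$, and $(Y(0),Y(1))$ is independent of $D$ given $X$.

**Assumption 2.** $\eta\le\pi(x)\le1-\eta$ for all $x$.

**Assumption 3.** $Y=Dg_0(\gamma_0^TX)+\mu_0(X)+\epsilon$, where $E[\epsilon\mid D,X]=0$, $\|\gamma_0\|_2=1$ and $\gamma_{0,1}\ge\eta$.

These assumptions hold throughout. The bound on $\gamma_{0,1}$ fixes the orientation of the index.

### 2.3 Estimation procedures

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. The first part gives nuisance estimates, and hence the pseudo-outcome
$$
\widehat Y=\frac{D\{Y-\widehat\mu_1(X)\}}{\widehat\pi(X)}-\frac{(1-D)\{Y-\widehat\mu_0(X)\}}{1-\widehat\pi(X)}+\widehat\mu_1(X)-\widehat\mu_0(X).
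$$

The second part gives a pilot index by Hermite moments, in the spirit of Dudeja and Hsu (2018). Fix $J\ge m$ with $M^2/(J)_m\le\eta/2$. For a multi-index $\alpha$ with $1\le|\alpha|\le J$, let $\widehat t_\alpha$ be the sample mean of $\widehat Y\prod_lh_{\alpha_l}(X_l)$, with each term clipped to $[-\sqrt n,\sqrt n]$. Put
$$
\widehat t_j=(\widehat t_\alpha)_{|\alpha|=j},\qquad v_j(\gamma)=\big((j!/\alpha!)^{1/2}\gamma^\alpha\big)_{|\alpha|=j}.
$$
Let $(\widehat\gamma,\widehat a)$ minimize $\sum_{j=1}^J\|\widehat t_j-a_jv_j(\gamma)\|_2^2$ over $a\in\mathbb R^J$ and unit vectors $\gamma$ with $\gamma_1\ge\eta$.

On the third part, estimate $\langle g_0,\psi\rangle$ by
$$
\widehat\theta(\psi)=N^{-1}\sum_i\widehat Y_i\,\psi(\widehat\gamma^TX_i).
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $r\ge1$, put $\chi_r(z)=\chi(r(|z|-r))$. We estimate $c_j$ by $\widehat c_{j,r}=\widehat\theta(\psi_{j,r})$, where $\psi_{j,r}=h_j$ for $j<m$ and
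$$
\psi_{j,r}=\frac{(-1)^m}{\sqrt{(j)_m}}\,\frac{(\chi_rh_{j-m}\phi)^{(m)}}{\phi},\qquad j\ge m. \tag{2.1}
$$
This weight equals $h_j$ on $[-r,r]$. It is constructed so that the cutoff acts on $g_0^{(m)}$, which makes its bias match the lower bound.

## 3 Asymptotic properties

We use the following conditions.

- **C1.** $X\sim N(0,I_p)$, with $p$ fixed.
- **C2.** $g_0\in\mathcal G$. This is the set of functions with weak derivatives up to order $m$ in $L^2(\phi)$ such that $\|g^{(m)}\|\le M$, $\|g\|\le L$ and $\operatorname{Var}g(Z)\ge\eta$.
- **C3.** $E[\{\mu_0(X)^2+\epsilon^2\}(1+\|X\|_2^2)^m]\le L$.
- **C4.** For a constant $L'$ and $d=0,1$, almost surely $\eta\le\widehat\pi\le1-\eta$ and $\int\widehat\mu_d^2(1+\|x\|_2^2)^m\,dP_X\le L'$. Moreover, $E\int(\widehat\pi-\pi)^2(\widehat\mu_d-\mu_d)^2\,dP_X\le L'/n$.

Let $\mathcal P$ consist of the laws that satisfy C1–C3 and have a given, known propensity score. For $S\subset\mathbb N=\{0,1,\dots\}$, define the minimax risk
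$$
\mathcal R_n(S)=\inf_{\widehat c}\ \sup_{P\in\mathcal P}E_P\sum_{j\in S}(\widehat c_j-c_j)^2.
$$
In particular, $\mathcal R_n(\mathbb N)$ is the minimax value of $E\|\widehat g-g_0\|^2$.

**Remark 1.** Condition C4 holds with $\widehat\pi=\pi$ and $\widehat\mu_d=0$. Our upper bounds use knowledge of $\pi$ only through C4, so they also cover estimated propensity scores that satisfy it. Our lower bounds are proved in the *reference submodel*. There, $\gamma_0=(1,0,\dots,0)^T$ and $\mu_0=0$ are known, and $\epsilon$ is an independent $N(0,\sigma^2)$ error with a fixed $\sigma>0$ allowed by C3.

**Theorem 1.** *For all large $n$, with constants that do not depend on $n$ or $j$,*
$$
\mathcal R_n(\{j\})\asymp\frac{q_{j-m}(R_n)}{(j)_m},\qquad j\ge m. \tag{3.1}
$$
*Furthermore:*

*(a) For fixed $j\ge0$, $\mathcal R_n(\{j\})\asymp n^{-1}(\log n)^{\max(j-m,0)}$.*

*(b) If $j/\kappa\to t\in(0,1)$, then $\mathcal R_n(\{j\})=n^{-I(t)+o(1)}$, where $I(t)=\sqrt{1-t}-t\operatorname{artanh}\sqrt{1-t}$.*

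*(c) If $j/\kappa\to t\in(1,\infty)$, then $\mathcal R_n(\{j\})\sim M^2j^{-m}\,\frac2\pi\arccos(t^{-1/2})$.*

The estimator $\widehat c_j=0$ has worst-case risk about $M^2j^{-m}$. In case (c), the data therefore improve on it by only a constant factor.

To describe the transition at $j\approx\kappa$, let $K_{\rm Ai}(x,y)=\int_0^\infty\operatorname{Ai}(x+u)\operatorname{Ai}(y+u)\,du$. Let $\lambda(s)$ be the largest eigenvalue of this kernel on $L^2(s,\infty)$. It is positive and decreases from $1$ to $0$ as $s$ runs over $\mathbb R$.

**Theorem 2.** *If $(\kappa-k)/\kappa^{1/3}\to s\in\mathbb R$, then*
$$
\mathcal R_n(\{0,\dots,k-1\})\sim M^2\kappa^{-m}\lambda(s).
$$

Let $-a_1=-2.3381\ldots$ be the largest zero of $\operatorname{Ai}$.

**Theorem 3.** *As $n\to\infty$,*
$$
\mathcal R_n(\mathbb N)=M^2\Big(\frac2{\log n}\Big)^m\Big\{1-(ma_1+o(1))\Big(\frac2{\log n}\Big)^{2/3}\Big\},
$$
*and*
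$$
\inf_{\widehat V}\sup_{P\in\mathcal P}E_P|\widehat V-V|\sim\frac{M^2}2\Big(\frac2{\log n}\Big)^m.
$$

In a minimax bound, the worst link may change with $n$. The next result shows that a single link suffices, so the obstruction also applies to pointwise limit theorems.

**Theorem 4.** *Take any sequences of estimators $\widehat g$ and $\widehat c_j$, $j>m$, and any positive sequence $\varepsilon_n\to0$. There is a fixed increasing, convex, infinitely differentiable $g_0\in\mathcal G$ such that, in the reference submodel,*
$$
\limsup_{n\to\infty}P\big\{\sqrt n\,|\widehat c_j-c_j|>\varepsilon_n(\log n)^{(j-m)/2}\big\}=1\quad\text{for every }j>m,
$$
$$
\limsup_{n\to\infty}P\big\{\|\widehat g-g_0\|>\varepsilon_n(\log n)^{-m/2}\big\}=1.
$$

The same transition governs the Gram matrix of sieve least squares. Put $\mathcal H=(h_0,\dots,h_{k-1})^T$ and
$$
\widehat\Sigma_k=n^{-1}\sum_{i=1}^n\mathcal H(\gamma_0^TX_i)\mathcal H(\gamma_0^TX_i)^T.
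$$
Let $F_2(s)=\det(I-K_{\rm Ai})_{L^2(s,\infty)}$ be the distribution function of Tracy and Widom (1994).

**Theorem 5.** *Under C1, if $(\kappa-k)/\kappa^{1/3}\to s\in\mathbb R$, then*
$$
\|\widehat\Sigma_k-I_k\|_{\rm op}\to_p\lambda(s),\qquad\det\widehat\Sigma_k\to_pF_2(s)^2.
$$
*Consequently, $\|\widehat\Sigma_k-I_k\|_{\rm op}\to_p0$ if and only if $(\kappa-k)/\kappa^{1/3}\to\infty$.*

All five theorems are proved in the Appendix.

**Remark 2.** The lower bounds on $\mathcal R_n$, and Theorem 4, need only that $\gamma_0^TX$ has a density at most $M_0\phi$. In their proofs, this multiplies a tail probability or a Kullback–Leibler divergence by at most $M_0$. The exact constants in these lower bounds are unchanged. They therefore hold for every design allowed by Condition C6 of Yu et al. (2025).

## 4 Consequences for the Hermite sieve

Take $\pi=1/2$ in the reference submodel. This is a randomized trial with Gaussian covariates and homoscedastic errors. The link of Theorem 4 meets the smoothness condition of Yu et al. (2025). Their density condition holds for all unit vectors, and their matrices $\Sigma_1$ and $\Sigma_3$ have eigenvalues bounded above and below for large $k$.

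We set aside two of their requirements. The lower eigenvalue bound on their $\Sigma_2$ cannot hold for any law, because $h_0'=0$. We also do not impose a parametric model on the treated arm, since that would make the treatment effect parametric.

In this trial every $c_j$ has information bound $2\sigma^2$. Yet Theorem 4 shows that no estimator makes $\sqrt n(\widehat c_{m+1}-c_{m+1})$ bounded in probability for every link. A root-$n$ statement such as their Theorem 3 can thus cover at most the first $m+1$ coefficients. Their consistency statement cannot be sharpened to any polynomial rate. By Theorem 5, the sample Gram matrix also fails to approach its mean in operator norm throughout their range of $k$.

The threshold $m$ is not special to Hermite weights. By Lemma 1 below, $\langle g_0,\psi\rangle$ is root-$n$ estimable whenever $|\psi(z)|\le C(1+|z|)^m$. Conversely, let $\psi\in L^2(\phi)$ be nonnegative and nondecreasing for large $z$. The function $f=\sqrt{2n}\,(z-R_n)_+^m/m!$ satisfies $\|f^{(m)}\|=1$. Integrating over $z>R_n+1/R_n$ gives
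$$
\langle f,\psi\rangle\ge c\,\psi(R_n)R_n^{-m}n^{-1/2}.
$$
The two-point argument of Lemma 3 then shows that a uniform root-$n$ rate forces $\psi(z)=O(z^m)$ as $z\to\infty$. For example, it excludes a uniform root-$n$ rate for the average effect in a population whose index mean is shifted by $b>0$, for which $\psi(z)=e^{bz-b^2/2}$.

## 5 Conclusion

Under Gaussian Sobolev smoothness of order $m$, a Gaussian sample determines exactly $m+1$ fixed Hermite coefficients at the parametric rate. Polynomial accuracy extends to degrees up to any fixed fraction of $\frac12\log n$ less than one. These limits come from the part of the link beyond the observed range of the index, and they do not restrict estimation on a fixed compact interval. We have not determined the exact constants in Theorem 1(a) and (b).

## Appendix

Constants $c,C$ may depend on $p,m,M,L,L',\eta,\sigma$. They do not depend on $n$, or on the degree unless the degree is fixed. We take $n$ large throughout.

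We use the identities
$$
h_\nu'=\sqrt\nu\,h_{\nu-1},\qquad zh_\nu=\sqrt{\nu+1}\,h_{\nu+1}+\sqrt\nu\,h_{\nu-1},\qquad h_\nu''=zh_\nu'-\nu h_\nu.
$$
For $g$ with $m$ derivatives in $L^2(\phi)$, they give
$$
\langle g^{(m)},h_{j-m}\rangle=\sqrt{(j)_m}\,c_j(g),\qquad \|g^{(m)}\|^2=\sum_{j\ge m}(j)_mc_j(g)^2. \tag{A.1}
$$
On $\mathcal G$, they also give $\int g^2(1+z^2)^m\phi\le C\sum_j(1+j)^mc_j(g)^2\le C$.

Put $u_\nu=h_\nu\sqrt\phi$ and $K_k(x,y)=\sum_{\nu<k}u_\nu(x)u_\nu(y)$. We need four classical facts.

- **(H1)** $h_\nu(z)^2\le e^{z^2/2}$ for all $\nu$ and $z$ (Indritz, 1961).
- **(H2)** If $\nu\to\infty$ and $r/(2\sqrt\nu)\to x\in[0,1]$, then $q_\nu(r)\to\frac2\pi\arccos x$. Indeed, by the recurrence, the moments of $z/(2\sqrt\nu)$ under $u_\nu^2$ tend to those of the arcsine law on $[-1,1]$.
- **(H3)** If $z=\sqrt{4\nu+2}\cosh\vartheta$, with $\vartheta$ in a compact subset of $(0,\infty)$, then $\log u_\nu(z)^2=(\nu+\frac12)(2\vartheta-\sinh2\vartheta)+O(\log\nu)$ (Szegő, 1975, Theorem 8.22.9).
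- **(H4)** The kernel $k^{-1/6}K_k(2\sqrt k+xk^{-1/6},2\sqrt k+yk^{-1/6})$ converges to $K_{\rm Ai}(x,y)$ locally uniformly, and in trace norm on $L^2(s,\infty)$ for each $s$ (Tracy and Widom, 1994; see Johnstone and Ma, 2012, for trace-norm bounds).

Call a sequence $r$ *critical* if $r^2/4=\kappa+O(\log\kappa)$. For critical $r$ and fixed $\delta\in(0,1)$,
$$
\sum_{\nu\le(1-\delta)\kappa}q_\nu(r)\le e^{-c_\delta\kappa}. \tag{A.2}
$$
To see this, note that the recurrence gives $\|z^lh_\nu\|^2\le\{4(\nu+l)\}^l$. Hence $q_\nu(r)\le\{4(\nu+l)/r^2\}^l$, and we take $l=\lfloor\delta\kappa/2\rfloor$.

**Lemma 1.** *Let $[\psi]^2=\sup_z\psi(z)^2/(1+z^2)^m$. Under C1–C4,*
$$
E\{\widehat\theta(\psi)-\langle g_0,\psi\rangle\}^2\le C[\psi]^2/n.
$$

*Proof.* Condition on the first part of the sample. Then $E[\widehat Y\mid X]=\tau(X)+b(X)$, where
$$
b=(\pi-\widehat\pi)\Big\{\frac{\mu_1-\widehat\mu_1}{\widehat\pi}+\frac{\mu_0-\widehat\mu_0}{1-\widehat\pi}\Big\}.
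$$
By C4, $\bar b^2=\int b^2dP_X$ has expectation at most $C/n$. Since $\|X\|_2^2-(\gamma_0^TX)^2$ is independent of $\gamma_0^TX$, Conditions C2–C4 give
$$
E[\widehat Y^2(1+\|X\|_2^2)^m]\le C. \tag{A.3}
$$

We first control the pilot index. The addition formula for Hermite polynomials shows that the moments $t_\alpha=E[\tau(X)\prod_lh_{\alpha_l}(X_l)]$ form the vectors $t_j=c_jv_j(\gamma_0)$. Let $W=\widehat Y\prod_lh_{\alpha_l}(X_l)$. Then $|EW-t_\alpha|\le\bar b$, and Hölder's inequality gives $E|W|^{3/2}\le C$.

Clipping at $\sqrt n$ therefore changes the mean by at most $Cn^{-1/4}$. The clipped variable has second moment at most $Cn^{1/4}$ and fourth moment at most $Cn^{5/4}$. Its sample mean has fourth central moment at most $Cn^{-3/2}$. Using $\min(\bar b,1)^4\le\bar b^2$, we obtain unconditionally
$$
E\min(|\widehat t_\alpha-t_\alpha|,1)^4\le C/n.
$$

Put $\rho=\widehat\gamma^T\gamma_0$. Since $v_j(\gamma)^Tv_j(\gamma')=(\gamma^T\gamma')^j$, the definition of $\widehat\gamma$ gives
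$$
4\sum_{j=1}^J\|\widehat t_j-t_j\|_2^2\ \ge\ \sum_{j=1}^J\|\widehat a_jv_j(\widehat\gamma)-t_j\|_2^2\ \ge\ \sum_{j=1}^Jc_j^2(1-\rho^{2j})\ \ge\ \frac\eta2(1-\rho^2).
$$
Also $1+\rho=\|\widehat\gamma+\gamma_0\|_2^2/2\ge2\eta^2$ and $1-\rho\le2$. Hence $E(1-\rho)^2\le C/n$.

Now condition on the first two parts. The mean of $\widehat\theta(\psi)$ is
$$
\sum_j\rho^jc_j\langle h_j,\psi\rangle+E[b(X)\psi(\widehat\gamma^TX)].
$$
We have $|1-\rho^j|\le j(1-\rho)$, and $\sum j^2c_j^2\le C$ because $m\ge2$. The squared bias is thus at most $C\|\psi\|^2\{(1-\rho)^2+\bar b^2\}$, where $\|\psi\|\le C[\psi]$. By (A.3), the variance is at most $C[\psi]^2/n$. Taking expectations proves the lemma. ∎

**Lemma 2.** *Write $R=R_n$. If $\nu\le R^2$, $0\le l\le m$ and $|z|\le R+1/R$, then*
$$
h_\nu^{(l)}(z)^2\le C(1+z^2)^l\,n\,q_\nu(R).
$$

*Proof.* The case $\nu=0$ is immediate. For $\nu\ge1$, let $y=h_\nu$ and consider Sonin's function
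$$
\mathcal E=y^2+y'^2/\nu=h_\nu^2+h_{\nu-1}^2.
$$
It is even, and $\mathcal E'=2zy'^2/\nu$, so it increases with $|z|$.

We first show that
$$
\mathcal E(R+1/R)\le Cnq_\nu(R). \tag{A.4}
$$
On $[0,1]$, the function $U(x)=y(R+x/R)$ satisfies $|U''|\le2|U'|+|U|$. This implies $\sup(U^2+U'^2)\le C\int_0^1U^2$. Otherwise there would be such functions with $\sup(U^2+U'^2)=1$ and $\int U^2\to0$. Their second derivatives are bounded, so a subsequence would converge to zero in $C^1$, a contradiction.

Since $\phi\ge cR/n$ on $[R,R+1/R]$, it follows that $y^2+y'^2/R^2\le Cnq_\nu(R)$ on this interval. If $\nu\ge R^2/4$, this gives (A.4). If $\nu<R^2/4$, induction in the recurrence gives $0<h_0\le h_1\le\dots\le h_\nu$ on $[2\sqrt\nu,\infty)$. Then $\mathcal E\le2y^2$ there, and (A.4) follows again.

Suppose that $z^2\ge\nu/8$. Then $|y|\le\sqrt{\mathcal E}$ and $|y'|\le C|z|\sqrt{\mathcal E}$. The identity $y^{(l+2)}=zy^{(l+1)}-(\nu-l)y^{(l)}$ yields $y^{(l)}(z)^2\le C(1+z^2)^l\mathcal E(z)$. Now apply (A.4).

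Suppose that $z^2<\nu/8$. By (H1), $y^{(l)}(z)^2\le\nu^me^{\nu/16}\le Ce^{\nu/8}$. By (H2), for all $\nu\ge1$,
$$
c\le\int_{\sqrt\nu/2\le|x|\le\sqrt\nu}h_\nu^2\phi\le\mathcal E(\sqrt\nu)\,e^{-\nu/8}.
$$
Since $\sqrt\nu\le R$, (A.4) completes the proof. ∎

The next lemma reduces the statistical problem to a deterministic one. Define
$$
\Lambda_S(r)=\sup\Big\{\sum_{j\in S,\ j\ge m}\frac{\langle w,h_{j-m}\rangle^2}{(j)_m}:\ \|w\|\le1,\ w=0\text{ on }[-r,r]\Big\}\le1.
$$
Let $B=2(m+2)(m+3)$ and $r_\pm^2=2\log n\pm B\log\kappa$. Both sequences are critical.

**Lemma 3.** *For every $S$ and all sufficiently large $r$,*
$$
\mathcal R_n(S)\ge M^2\Lambda_S(r)\,P(|Z|\le r)^n. \tag{A.5}
$$
*Moreover, uniformly in $S$,*
$$
M^2\Lambda_S(r_+)-C\kappa^{-m-2}\le\mathcal R_n(S)\le M^2\Lambda_S(r_-)+C\kappa^{-m-2}. \tag{A.6}
$$

*Proof.* Let $f$ be locally absolutely continuous and vanish on $[-r,r]$. Integration by parts gives
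$$
r\int_r^Tf^2\phi\le\int_r^Tzf^2\phi\le2\int_r^Tff'\phi.
$$
Apply Cauchy–Schwarz, let $T\to\infty$, and treat the left tail likewise. The result is $\|f\|\le(2/r)\|f'\|$.

Given $w$ as in the definition of $\Lambda_S(r)$, let $f$ be its $m$-fold integral from $0$. Then $f$ vanishes on $[-r,r]$, and $\|f\|\le(2/r)^m$. So $g_\pm(z)=z\pm Mf(z)$ belong to $\mathcal G$ when $r$ is large.

Generate both samples in the reference submodel from the same $(X_i,D_i,\epsilon_i)$. They coincide if all indices lie in $[-r,r]$. On that event, the average of the two losses of any estimator is at least $M^2\sum_{j\in S}c_j(f)^2$. With (A.1), this proves (A.5). Since $nP(|Z|>r_+)\le\kappa^{-B/2}$, the lower bound in (A.6) follows.

For the upper bound, integration by parts in (2.1) gives, for $j\ge m$,
$$
c_j-\langle g_0,\psi_{j,r}\rangle=(j)_m^{-1/2}\big\langle(1-\chi_r)g_0^{(m)},h_{j-m}\big\rangle.
$$
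The left side is zero for $j<m$. Therefore
$$
\sum_{j\in S}\{c_j-\langle g_0,\psi_{j,r}\rangle\}^2\le M^2\Lambda_S(r). \tag{A.7}
$$
Both $|\chi_r^{(l)}(z)|$ and $|\phi^{(l)}(z)|/\phi(z)$ are at most $C(1+|z|)^l$ for $l\le m$. Leibniz's rule thus gives
$$
[\psi_{j,r}]^2\le\frac C{(j)_m}\max_{l\le m}\ \sup_{|z|\le r+1/r}\frac{h_{j-m}^{(l)}(z)^2}{(1+z^2)^l},\qquad j\ge m. \tag{A.8}
$$

Take $r=r_-$ and $\bar k=\lceil\kappa^{m+2}\rceil$. Estimate $c_j$ by $\widehat c_{j,r}$ for $j<\bar k$, and by zero otherwise. The omitted coefficients contribute at most $M^2/(\bar k)_m\le C\kappa^{-m-2}$. By Lemma 1, (A.8) and (H1),
$$
\sum_{j<\bar k}E\{\widehat c_{j,r}-\langle g_0,\psi_{j,r}\rangle\}^2\le C\bar k^{m+1}n^{-1}e^{r^2/2}\le C\kappa^{-2(m+2)}.
$$
Combining this with (A.7) by Minkowski's inequality proves the upper bound. ∎

**Lemma 4.** *Let $T_k(r)=\int_{|z|>r}\mathcal H\mathcal H^T\phi$. If $r$ is critical and $(\kappa-k)/\kappa^{1/3}\to s$, then*
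$$
\|T_k(r)\|_{\rm op}\to\lambda(s),\qquad\det\{I-T_k(r)\}\to F_2(s)^2,\qquad\operatorname{tr}T_k(r)=O(1).
$$

*Proof.* The nonzero eigenvalues of $T_k(r)$ are those of $K_k$ on $L^2(r,\infty)\oplus L^2(-\infty,-r)$. The two diagonal blocks are unitarily equivalent by reflection. We have $s_k:=k^{1/6}(r-2\sqrt k)\to s$, so the projections onto $L^2(s_k,\infty)$ converge strongly. By (H4) on $L^2(s-1,\infty)$, each rescaled diagonal block converges in trace norm to $K_{\rm Ai}$ on $L^2(s,\infty)$.

The Christoffel–Darboux formula reads
$$
K_k(x,y)=\sqrt k\,\frac{u_k(x)u_{k-1}(y)-u_{k-1}(x)u_k(y)}{x-y}.
$$
In an off-diagonal block, $|x-y|>2r$. Its Hilbert–Schmidt norm is thus at most $r^{-1}\{kq_k(r)q_{k-1}(r)\}^{1/2}$, which tends to zero by (H2). The off-diagonal part has trace zero.

Finally, $\det(I+A)=\det_2(I+A)e^{\operatorname{tr}A}$, and $\det_2$ is Lipschitz on bounded sets in Hilbert–Schmidt norm (Simon, 2005, Theorem 9.2). All three claims follow. ∎

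**Proof of Theorem 1.** Let $\nu=j-m\ge0$ and $R=R_n$. By Cauchy–Schwarz, $\Lambda_{\{j\}}(r)=q_\nu(r)/(j)_m$. Since $(1-1/n)^n\ge1/4$, (A.5) gives the lower bound in (3.1).

If $\nu\le R^2$, Lemma 2 and (A.8) give $[\psi_{j,R}]^2\le Cnq_\nu(R)/(j)_m$. By Lemma 1 and (A.7), $\widehat c_{j,R}$ attains the upper bound. If $\nu>R^2$, then $q_\nu(R)\ge q_\nu(\sqrt\nu)\ge c$ by (H2). The zero estimator, whose risk is at most $M^2/(j)_m$, then attains it.

(a) For fixed $\nu$, $q_\nu(R)\sim R^{2\nu}/(\nu!\,n)$, which settles $j\ge m$. For $j<m$, Lemma 1 gives the upper bound. The links $z\pm n^{-1/2}h_j(z)$ lie in $\mathcal G$, and their samples have Kullback–Leibler divergence at most $2/\sigma^2$. Le Cam's two-point bound gives the lower bound.

(b) Here $R>\sqrt{4\nu+2}$, so $R$ exceeds all zeros of $h_\nu$. Monotonicity of $h_\nu$ on $[R,\infty)$ gives
$$
q_\nu(R)\ge h_\nu(R)^2/n\ge c\,u_\nu(R)^2/R.
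$$
On the same half-line, $u_\nu''=(z^2/4-\nu-\frac12)u_\nu>0$ and $u_\nu\to0$. Hence $u_\nu'(R)<0$. Since $h_\nu$ has only real zeros, $(\log u_\nu^2)''\le-1$ there. It follows that $u_\nu(z)^2\le u_\nu(R)^2e^{-(z-R)^2/2}$ for $z\ge R$.

Thus $q_\nu(R)=u_\nu(R)^2n^{o(1)}$. Apply (H3) with $\cosh^2\vartheta\to1/t$. Then $\vartheta\to\operatorname{artanh}\sqrt{1-t}$ and $\sinh2\vartheta\to2\sqrt{1-t}/t$, which gives the exponent $I(t)$.

(c) We have $r_\pm/(2\sqrt\nu)\to t^{-1/2}$. Apply (A.6) and (H2). ∎

**Proof of Theorem 2.** Let $S=\{0,\dots,k-1\}$, $r=r_\pm$ and $k'=\lfloor(1-\delta)\kappa\rfloor$. Over the functions $w$ that define $\Lambda_S(r)$, the supremum of $\sum_{\nu<k-m}\langle w,h_\nu\rangle^2$ equals $\|T_{k-m}(r)\|_{\rm op}$. Splitting the sum in $\Lambda_S(r)$ at $j=k'$ gives
$$
k^{-m}\|T_{k-m}(r)\|_{\rm op}\le\Lambda_S(r)\le\frac{\|T_{k-m}(r)\|_{\rm op}}{(k')_m}+\sum_{\nu<k'}q_\nu(r).
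$$
Use Lemma 4 and (A.2), and then let $\delta\downarrow0$. This gives $\kappa^m\Lambda_S(r)\to\lambda(s)$. Now apply (A.6). ∎

**Proof of Theorem 3.** Let $r=r_\pm$ and $\omega=(r/2)^{1/3}$, so that $\omega^6=\kappa+O(\log\kappa)$. Let $\beta(r)$ be the infimum of $\|f^{(m)}\|^2$ over functions with $\|f\|=1$ that vanish on $[-r,r]$. For such $f$, (A.2) gives
$$
\sum_{j<m}c_j(f)^2\le\sum_{j<m}q_j(r)\le e^{-c\kappa}.
$$
By (A.1), $\Lambda_{\mathbb N}(r)=\{1+O(e^{-c\kappa})\}/\beta(r)$. In view of (A.6), the first assertion follows from
$$
\beta(r)=\omega^{6m}\{1+(ma_1+o(1))\omega^{-4}\}. \tag{A.9}
$$

The Dirichlet operator $-d^2/dx^2+x$ on $(0,\infty)$ has ground state $\operatorname{Ai}(x-a_1)$. Hence
$$
a_1=\inf\Big\{\int(\zeta'^2+x\zeta^2):\ \zeta\in C_c^\infty(0,\infty),\ \int\zeta^2=1\Big\}. \tag{A.10}
$$

For the lower bound in (A.9), put $F=f\sqrt\phi$. Use $z^2/4\ge\omega^6+\omega^3(|z|-r)$ and rescale (A.10) on each tail. This gives
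$$
\sum_jjc_j(f)^2=\|f'\|^2=\int\Big\{F'^2+\Big(\frac{z^2}4-\frac12\Big)F^2\Big\}\ge\omega^6+a_1\omega^2-\frac12.
$$
By (A.1) and Jensen's inequality for the weights $c_j(f)^2$,
$$
\|f^{(m)}\|^2\ge\sum_j(j-m)_+^mc_j(f)^2\ge\big(\omega^6+a_1\omega^2-m-\tfrac12\big)^m.
$$

For the upper bound, fix $\zeta$ as in (A.10). Take $F(z)=\sqrt\omega\,\zeta(\omega(z-r))$ and $f=F/\sqrt\phi$. The operator $f\mapsto-f''+zf'$ multiplies $h_j$ by $j$. On $F$, in the variable $x=\omega(z-r)$, it acts as $\omega^6+\omega^2\mathcal A$, where
$$
\mathcal A=-\frac{d^2}{dx^2}+x+\frac{x^2}{4\omega^4}-\frac1{2\omega^2}.
$$
Since $\zeta$ is fixed, smooth and compactly supported, the binomial expansion gives
$$
\|f^{(m)}\|^2\le\sum_jj^mc_j(f)^2=\int\zeta\,(\omega^6+\omega^2\mathcal A)^m\zeta=\omega^{6m}\Big\{1+\frac m{\omega^4}\int(\zeta'^2+x\zeta^2)+O(\omega^{-6})\Big\}.
$$
Taking $\zeta$ arbitrarily close to optimal proves (A.9).

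We turn to $V=\sum_{j\ge1}c_j^2$. By (A.9), there is an $f$ vanishing on $[-r_+,r_+]$ with $\|f^{(m)}\|=1$ and $\|f\|^2\sim\kappa^{-m}$. Its coefficients $c_0(f)$ and $c_1(f)$ are exponentially small in $\kappa$. The values of $V$ under the links $z$ and $z+Mf$ therefore differ by $(1+o(1))M^2\kappa^{-m}$. The coupled samples coincide with probability tending to one, which gives the lower bound.

For the upper bound, let $k=\lfloor(1-\delta)\kappa\rfloor$ and
$$
\widehat V=\sum_{1\le j<k}\widehat c_{j,R_n}^2+\frac{M^2}{2(k)_m}.
$$
By the proof of Theorem 1 and (A.2), the sum estimates $\sum_{1\le j<k}c_j^2$ with mean absolute error exponentially small in $\kappa$. The remainder $\sum_{j\ge k}c_j^2$ lies in $[0,M^2/(k)_m]$. Letting $\delta\downarrow0$ completes the proof. ∎

**Proof of Theorem 4.** Choose $100\le n_1<n_2<\cdots$ with $\varepsilon_{n_l}\le8^{-l}$. Define $r_l$ by $P(Z>r_l)=1/(ln_l)$, so that $r_l>2$. Fix a nonzero, nonnegative $\zeta\in C_c^\infty(0,1)$. Let $w_l$ be $\zeta(r_l(z-r_l))$ normalized to $\|w_l\|=1$, and let $f_l$ be its $m$-fold integral from $0$.

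The normalizing factor is of order $\sqrt{ln_l}$. Hence $f_l\ge c\sqrt{ln_l}\,r_l^{-m}$ on $[r_l+2/r_l,\infty)$, a set of probability at least $c/(ln_l)$. Together with (A.1), this gives, for fixed $j>m$ and large $l$,
$$
\|f_l\|\ge cr_l^{-m},\qquad c_j(f_l)\ge c\,r_l^{j-m}(ln_l)^{-1/2}.
$$
Here $r_l^2\asymp\log n_l$, because $l\le n_l$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put
$$
g(z)=z+\delta\sum_l2^{-l}U_lf_l(z).
$$
Since $\|f_l\|\le1$, we have $g\in\mathcal G$ for a small fixed $\delta>0$. The sum is locally finite and $w_l\ge0$, so $g$ is smooth, increasing and convex.

Take $n=n_l$. With probability at least $1-1/l$, no index exceeds $r_l$, and then the data do not depend on $U_l$. Condition on all $(X_i,D_i,\epsilon_i)$ and on the other uniform variables. On that event, the values of $U_l$ for which
$$
\sqrt n\,|\widehat c_j-c_j(g)|\le\varepsilon_n(\log n)^{(j-m)/2}
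$$
lie in an interval of length at most $C\delta^{-1}\sqrt l\,4^{-l}$. The same holds for the inequality $\|\widehat g-g\|\le\varepsilon_n(\log n)^{-m/2}$.

The probability of each inequality, averaged over $g$, thus tends to zero along $(n_l)$. By Fatou's lemma, its lower limit is zero for almost every $g$. There are countably many inequalities, so one $g$ serves for all of them. ∎

**Proof of Theorem 5.** Define $r$ by $nP(|Z|>r)=1/\log\kappa$. This sequence is critical and exceeds $r_-$. Let $\widetilde\Sigma$ be $\widehat\Sigma_k$ with the terms satisfying $|\gamma_0^TX_i|>r$ removed. Then $P(\widetilde\Sigma=\widehat\Sigma_k)\to1$ and $E\widetilde\Sigma=I-T_k(r)$.

Both $E\|\widetilde\Sigma-E\widetilde\Sigma\|_{\rm HS}^2$ and $\operatorname{Var}(\operatorname{tr}\widetilde\Sigma)$ are at most
$$
\Delta_n=\frac1n\int_{-r}^r\frac{K_k(z,z)^2}{\phi(z)}\,dz.
$$
By (H1), $K_k(z,z)\le k$, so the range $|z|\le r_-$ contributes at most $C\kappa^{5/2-B/2}$. On $r_-\le|z|\le r$, (H4) gives $K_k(z,z)\le C\kappa^{1/6}$. This range has length $O(\kappa^{-1/2}\log\kappa)$, and $n\phi\ge c\sqrt\kappa/\log\kappa$ on it.

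Hence $\Delta_n=O(\kappa^{-2/3}\log^2\kappa)\to0$. Both limits now follow from Lemma 4 and the continuity of $\det_2$ used there.

The last assertion holds because $\|\widehat\Sigma_k-I_k\|_{\rm op}$ is nondecreasing in $k$, while $\lambda(s)>0$ for all $s$ and $\lambda(s)\to0$ as $s\to\infty$. ∎
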